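\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\sX}{\boldsymbol{\mathcal{X}}}
\newcommand{\V}{\mathcal{V}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Acyclicity and mutual exclusivity in rankings:\\ a proof by one exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relative rank variable describes a ranking by the position of each item among its parents in a directed graph. P\'erez bases his graphical models for rankings on the theorem that every combination of these positions occurs exactly when the graph is acyclic. We give a one-paragraph proof that acyclicity suffices. Among the orderings whose relative ranks are \emph{at least} the prescribed values, take the lexicographically largest. Moving a single item shows that its relative ranks \emph{equal} the prescribed values. The proof uses no partial rankings, algorithm or auxiliary lemma, and the only fact it takes for granted is that an acyclic graph has a topological ordering.
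\end{abstract}

\section{Introduction}
Distributions over rankings are difficult to factorize because two items cannot share a rank. A common remedy is to change coordinates. The repeated insertion model~\cite{doignon} and the riffle shuffle model~\cite{huang} both split a ranking into parts that can be chosen freely, and then take those parts to be independent.

P\'erez~\cite{perez} studies a family of such coordinates, the \emph{relative rank variables}, indexed by directed graphs on the items. His central result~\cite[Theorem~2.5]{perez} is that the coordinates can be chosen freely if and only if the graph is acyclic. The work lies in finding a ranking with prescribed coordinates. He does this by proving the correctness of an insertion algorithm that lists all such rankings.

This existence statement also has a history in the theory of hyperplane arrangements. It is a special case of the surjectivity of the generalized Pak--Stanley labeling, which Mazin~\cite{mazin} proved by extending work of Hopkins and Perkinson~\cite{hp}. Acyclic graphs correspond to the central arrangements of Mazin and Miller~\cite{mm}. Bernardi and Goregaokar~\cite{bg} recently reproved Mazin's theorem with a greedy algorithm.

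The proofs in~\cite{perez,mazin,bg} each run a process and maintain an invariant along it. Here we relax the required equations to inequalities, which have an obvious solution, and show that an extremal solution has no slack.

\paragraph{Contributions.}
The theorem is known, and what we contribute is its proof.
\begin{itemize}
\item We prove the acyclicity characterization at full strength, using one extremal choice and one exchange.
\item We compare the argument with the earlier ones, and identify the extremal ordering with the output of the algorithm of~\cite{bg}.
\item We recover P\'erez's representations of repeated insertion and riffle shuffle models without his insertion operator.
\end{itemize}
All proofs are in Appendix~\ref{app:proofs}. The main one, in Appendix~\ref{proof:main}, depends on no other result of this paper.

\paragraph{Notation.}
We keep the terminology of~\cite{perez}. The set $V$ has $n$ items. A \emph{ranking} is a bijection $\sigma:V\to\{1,\dots,n\}$, and we identify it with its \emph{ordering}, the list $[\sigma^{-1}(1),\dots,\sigma^{-1}(n)]$. Item $u$ is \emph{ahead of} $v$ if $\sigma(u)<\sigma(v)$. When the items are numbers, one ordering is \emph{lexicographically larger} than another if it has the larger item at the first position where they differ. Inequalities between vectors are coordinatewise.

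\section{Relative rank variables}
A relative rank compares an item with some of the other items only. A directed graph says which ones.

\begin{definition}[Relative rank variable]
A \emph{variable graph} is a loopless directed graph $\V\subseteq V\times V$. Write $P_v=\{u:(u,v)\in\V\}$ for the set of parents of $v$. The \emph{relative rank variable} (RRV) of $\V$ is the map $\X=(X_v)_{v\in V}$ given by
\[
X_v(\sigma)=1+\bigl|\{u\in P_v:\sigma(u)<\sigma(v)\}\bigr|.
\]
It sends rankings to the \emph{state space} $\sX=\prod_{v\in V}\{1,\dots,|P_v|+1\}$.
\end{definition}

Each coordinate can take all of its values, but some combinations may be impossible.

\begin{definition}[Mutual exclusivity constraints]
The RRV $\X$ \emph{breaks mutual exclusivity constraints} (\emph{breaks MEC}) if every $\x\in\sX$ equals $\X(\sigma)$ for some ranking $\sigma$.
\end{definition}

\begin{theorem}[Breaking MEC; P\'erez]\label{theo:main}
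A variable graph is acyclic if and only if its RRV breaks MEC.
\end{theorem}

The proof names a ranking for each $\x$. Number the items so that parents have smaller numbers than their children, and let
\begin{equation}\label{eq:extremal}
\sigma_{\x}=\text{the lexicographically largest ordering $\sigma$ with }\X(\sigma)\ge\x.
\end{equation}
Then $\X(\sigma_{\x})=\x$. The inequalities are easier to handle than the equations because moving an item forward cannot lower the relative rank of any other item. An item with slack is therefore free to overtake a parent, whatever else it passes on the way.

For example, take $\V=\{(1,2),(2,3)\}$ and $\x=(1,2,1)$. The orderings with $\X\ge\x$ are $[1,2,3]$, $[1,3,2]$ and $[3,1,2]$. The largest is $[3,1,2]$, and its relative ranks are $(1,2,1)$.

\section{Relation to earlier proofs}
That acyclicity is necessary is immediate, and our argument for it is a variant of the one in~\cite{perez}. The proofs differ in how they establish sufficiency.

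\subsection{Insertion}
The proof in~\cite[Appendix~B]{perez} defines an insertion operator on partial rankings and shows that it preserves earlier relative ranks (Lemma~B.2). It then finds the admissible insertion positions in four cases and runs an induction over sets of partial rankings (Proposition~B.3). This lists all solutions, which our proof does not do. If one solution is enough, the argument can be shortened to deleting a childless item and reinserting it. It still consists of an induction on the graph, a choice of insertion position, and a check that the other coordinates are unchanged. The extremal proof stays with one graph and with full rankings, and it lets the other coordinates change.

\subsection{Pak--Stanley labelings}
With the items numbered as in Eq.~\ref{eq:extremal}, consider the hyperplanes $z_v-z_u=v-u$ for $(u,v)\in\V$. The Pak--Stanley label of a generic point $z$ counts, for each $v$, the parents $u$ with $z_v-z_u>v-u$. This count is $X_v(\sigma)-1$, where $\sigma$ sorts the items by increasing $z_v-v$. Thus Theorem~\ref{theo:main} concerns the labels of the central arrangements in~\cite{mm}.

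Mazin~\cite{mazin} reaches a prescribed label by a walk through the regions. He maintains three invariants and follows a ray to show that another step is always available. The idea of keeping a one-sided bound while correcting a label by one unit is already present in his walk.

Bernardi and Goregaokar~\cite[Section~3]{bg} build a word from left to right using a vector of counters. They prove that the process does not stop early (Lemma~3.1) and that the counters record the intended quantities (Lemma~3.5). Both papers treat far more general arrangements. Their proofs become shorter for acyclic graphs, but each still needs an invariant and a progress argument.

Extremal choice followed by an exchange is a standard technique, although we have not seen it applied to this theorem. The ordering it selects is not new: the rule below is the algorithm of~\cite{bg}, specialized to the present setting.

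\begin{corollary}[Greedy rule]\label{cor:greedy}
The ordering $\sigma_{\x}$ is obtained by repeatedly listing the largest unlisted item $v$ that has exactly $x_v-1$ listed parents.
\end{corollary}

\section{Representing ranking models}
The representation theorems of~\cite{perez} follow quickly from Theorem~\ref{theo:main}. The \emph{complete acyclic graph} of an ordering has an arc from each item to every later item. These graphs are the ones that give a bijective code~\cite[Proposition~6.1]{perez}.

\begin{corollary}[Thin partition]\label{cor:thin}
An RRV is a bijection onto its state space if and only if its variable graph is complete acyclic.
\end{corollary}

A \emph{repeated insertion model} for an ordering $[v_1,\dots,v_n]$ is a distribution $p(\sigma)=\prod_i p_i(f_i(\sigma))$. Here $f_i(\sigma)$ is the rank of $v_i$ among $v_1,\dots,v_i$, and $p_i$ is a distribution on $\{1,\dots,i\}$.

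For a partition of $V$ into $A$ and $B$, a ranking amounts to a free choice of three things: the induced rankings $\sigma^A$ and $\sigma^B$, and the set of positions $s=\sigma(B)$. A \emph{riffle shuffle model} is a distribution under which these three are mutually independent.

\begin{corollary}[Representations]\label{cor:models}
Let $p$ be a distribution over rankings.
\begin{enumerate}
\item[i)] Let $\X$ be the RRV of the complete acyclic graph of $[v_1,\dots,v_n]$. Then $p$ is a repeated insertion model for this ordering if and only if the $X_v$ are mutually independent under $p$.
\item[ii)] Let $A=\{a_1,\dots,a_m\}$ and $B=\{b_1,\dots,b_{n-m}\}$ partition $V$. Let $\X$ and $\Y$ be the RRVs of the complete acyclic graphs of $[a_1,\dots,a_m,b_1,\dots,b_{n-m}]$ and $[b_1,\dots,b_{n-m},a_1,\dots,a_m]$. Then $p$ is a riffle shuffle model for $A,B$ if and only if $\X_A\perp\X_B$ and $\Y_A\perp\Y_B$ under $p$.
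\end{enumerate}
\end{corollary}

Here $\X_A=(X_v)_{v\in A}$ and $\perp$ denotes independence. These statements are Theorems~6.2 and~6.5 of~\cite{perez}, where the independences are written as Bayesian network factorizations. The first uses the empty graph, and the second uses the disjoint union of complete acyclic graphs on $A$ and $B$.

\section{Conclusions}
Acyclicity says precisely that the largest element of the state space is attained by a ranking. That ranking satisfies every system $\X\ge\x$, and it also defines a lexicographic order in which the largest solution has no slack. These two observations prove the theorem on which relative rank networks rest.

\begin{thebibliography}{9}
\bibitem{bg} O.~Bernardi and N.~Goregaokar. Bijectivity of a generalized Pak--Stanley labeling. arXiv:2603.24886, 2026.
\bibitem{doignon} J.-P.~Doignon, A.~Peke\v{c}, and M.~Regenwetter. The repeated insertion model for rankings: Missing link between two subset choice models. \emph{Psychometrika}, 69(1):33--54, 2004.
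\bibitem{hp} S.~Hopkins and D.~Perkinson. Bigraphical arrangements. \emph{Transactions of the American Mathematical Society}, 368(1):709--725, 2016.
\bibitem{huang} J.~Huang and C.~Guestrin. Uncovering the riffled independence structure of ranked data. \emph{Electronic Journal of Statistics}, 6:199--230, 2012.
\bibitem{mazin} M.~Mazin. Multigraph hyperplane arrangements and parking functions. \emph{Annals of Combinatorics}, 21(4):653--661, 2017. arXiv:1501.01225.
\bibitem{mm} M.~Mazin and J.~Miller. Pak--Stanley labeling for central graphical arrangements. \emph{Journal of Combinatorics}, 12(4):551--561, 2021.
\bibitem{perez} A.~P\'erez. Conditional independence and graphical models for rankings. arXiv:2611.04586, 2026.
\end{thebibliography}

\appendix
\section{Proofs of the results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{theo:main} (Breaking MEC)}\label{proof:main}
\begin{proof}
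i) Suppose that $\X$ breaks MEC. Some ranking $\sigma$ has $X_v(\sigma)=|P_v|+1$ for all $v$. Then $\sigma$ increases along every arc, so $\V$ has no directed cycle.

\medskip
ii) Suppose that $\V$ is acyclic, and let $\x\in\sX$. Number the items $1,\dots,n$ so that $u<v$ whenever $u\in P_v$. The ordering $[1,\dots,n]$ has $X_v=|P_v|+1\ge x_v$ for all $v$, so there is a lexicographically largest ordering $\sigma$ with $\X(\sigma)\ge\x$. Assume that $X_v(\sigma)>x_v$ for some $v$. As $x_v\ge1$, some parent of $v$ is ahead of $v$. Let $u$ be the nearest one, and move $v$ directly in front of it:
\[
[\,\dots,\ u,\ \dots,\ v,\ \dots\,]\quad\longmapsto\quad[\,\dots,\ v,\ u,\ \dots,\ \dots\,].
\]
The only parent that $v$ passes is $u$, so $X_v$ drops by exactly one. No other coordinate drops, since every other item keeps all the items that were ahead of it. The new ordering therefore satisfies $\X\ge\x$, and it is lexicographically larger because $v>u$. This contradicts the choice of $\sigma$. Hence $\X(\sigma)=\x$.
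\end{proof}

\subsection{Proof of Corollary~\ref{cor:greedy} (Greedy rule)}
\begin{proof}
Fix a proper prefix of $\sigma_{\x}$. Call an item $v$ outside the prefix \emph{ready} if exactly $x_v-1$ of its parents lie in the prefix. The next item of $\sigma_{\x}$ is ready because $\X(\sigma_{\x})=\x$. If a larger item $v$ were ready, moving it directly behind the prefix would give $X_v=x_v$ and lower no other coordinate. The result would be a lexicographically larger solution of $\X\ge\x$, which is impossible.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:thin} (Thin partition)}
\begin{proof}
By Theorem~\ref{theo:main}, $\X$ is bijective exactly when $\V$ is acyclic and $|\sX|=n!$. An acyclic graph can be numbered so that $P_v\subseteq\{1,\dots,v-1\}$ for all $v$. Then $|\sX|=\prod_v(|P_v|+1)$ equals $n!$ exactly when all these inclusions are equalities.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:models} (Representations)}
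\begin{proof}
i) We have $f_i=X_{v_i}$, and $\X$ is a bijection by Corollary~\ref{cor:thin}. The defining formula for $p$ thus says that the law of $\X$ is a product distribution.

\medskip
ii) The block $\X_A$ is a function of $\sigma^A$. The block $\X_B$ is a function of $(s,\sigma^B)$, since this pair determines the ranks of the items of $B$ and
\[
X_{b_j}(\sigma)=\sigma(b_j)-\bigl|\{k>j:\sigma(b_k)<\sigma(b_j)\}\bigr|.
\]
The Cartesian product of these two functions is the bijection $\X$, so each of them is a bijection. Hence $\X_A\perp\X_B$ is equivalent to $\sigma^A\perp(s,\sigma^B)$. By symmetry, and because $\sigma(A)$ is the complement of $s$, the relation $\Y_A\perp\Y_B$ is equivalent to $\sigma^B\perp(s,\sigma^A)$. Mutual independence of $\sigma^A,s,\sigma^B$ implies both relations. Conversely, applying them in turn gives
\[
p(\sigma^A,s,\sigma^B)=p(\sigma^A)\,p(s,\sigma^B)=p(\sigma^A)\,p(s)\,p(\sigma^B).\qedhere
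\]
\end{proof}

\end{document}
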